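# A short proof of the Maximum Principle for nonsmooth optimal control problems with state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Shvartsman's version of the Pontryagin Maximum Principle, which is stated in terms of the Michel–Penot subdifferential. The time interval and the initial state are fixed. The dynamics are continuous in state and control, and integrably calm and differentiable in the state only along the optimal process. The running cost (at the optimal control) and the endpoint functions are Lipschitz in the state, and the state constraints are continuously differentiable in the state. One application of Schauder's theorem solves the differential equation and the endpoint equalities together, and the Hahn–Banach theorem then gives the multipliers. No multiplier rule, subdifferential calculus or passage to the limit in the multipliers is used. Three hypotheses of the original theorem turn out to be unnecessary: uniqueness of trajectories, an integrable bound on the data, and inactivity of the state constraints at the final time.

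*Keywords:* Optimal control; Pontryagin Maximum Principle; State constraints; Michel–Penot subdifferential; Chattering variations; Fixed point

## 1. Introduction

This paper concerns first order necessary conditions for the problem

$$
\begin{cases}
\text{Minimize } J(x,u):=\psi_0(x(T))+\int_S^T L(t,x(t),u(t))\,dt \text{ subject to}\\
\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U\subset\mathbb R^m\ \text{ a.e.},\qquad x(S)=x_0\in\mathbb R^n,\\
\psi_j(x(T))\le 0,\quad j=1,\dots,r_1,\\
\varphi_j(x(T))=0,\quad j=1,\dots,r_2,\\
g_j(t,x(t))\le 0,\quad t\in[S,T],\ j=1,\dots,l.
\end{cases}\tag{P}
$$

A pair $(x,u)$ is a *feasible process* if $x$ is absolutely continuous, $u$ is measurable, all the constraints hold and the running cost is integrable. The Hamiltonian is

$$H_\lambda(t,x,u,p)=p\cdot f(t,x,u)-\lambda L(t,x,u).$$

Arutyunov and Vinter [1] used finite-dimensional approximations to prove the Maximum Principle when $f$ is differentiable in $x$ only along the optimal process. Shvartsman [16, Theorem 1.3] extended their result to state constraints and to Lipschitz costs and endpoint functions, using the Michel–Penot subdifferential [12]. His method was later adapted by Bonnet [4]. We know of no other proof of his theorem. The short proof of Dmitruk and Osmolovskii [6] and the detailed proof of Bourdin [5], for instance, concern smooth data.

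The proof in [16] rests on Ioffe's multiplier rule [9], which comes from the theory of fans and has to be extended to certain non-Lipschitz functions. It also needs sum, chain and integral rules for the subdifferential, an extension lemma, a choice of needle points by Luzin's theorem, and limits of multipliers as the number of needles and the control set grow.

Our proof uses none of these. It has two parts.

1. To each choice of signs for the equality constraints we attach a system of strict convex inequalities in the first variation. If all these systems were solvable, we could interpolate their solutions over a cube, and a fixed point would give a feasible process with lower cost.
2. Hence one of the systems is inconsistent. Convex separation turns this into the Maximum Principle.

Most of the ingredients have a history. The passage from inconsistent inequalities to multipliers is the scheme of Dubovitskii and Milyutin [7]. Halkin [8] used Brouwer's theorem to handle equality constraints that are not continuously differentiable, and the sign condition on the faces of a cube is that of the Poincaré–Miranda theorem [13]. Our control variations are the diffuse variations of [5,10], or the mixes of [2]. Sussmann [17,18] used such chattering variations for state-constrained problems with very irregular dynamics and without uniqueness of trajectories, within his theory of generalized differential quotients. Avakov and Magaril-Il'yaev [3] derived the Maximum Principle from Schauder's theorem through an inverse function lemma. The contribution here is the interpolation over sign vectors, which takes the place of Ioffe's rule, and its combination with the state equation in one explicit fixed point map.

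Chattering also avoids a difficulty with needles. For $\dot x=u$ and $\bar u=0$, a needle of height one on $[t_1,t_1+\varepsilon]$ gives the difference quotient $\min\{(t-t_1)^+/\varepsilon,1\}$, which has no uniform limit. So the trajectory, as an element of $C[S,T]$, need not be differentiable in the needle width, although this is used in [16, Section 4.4].

**Definition 1.1.** A feasible process $(\bar x,\bar u)$ is a *Pontryagin local minimizer* if, for some $\delta>0$, we have $J(\bar x,\bar u)\le J(x,u)$ for all feasible processes with

$$\|x-\bar x\|_C+\operatorname{meas}\{t:u(t)\ne\bar u(t)\}\le\delta .$$

It is a *strong local minimizer* if the same holds with the second summand omitted.

Every strong local minimizer is a Pontryagin local minimizer, so we consider only the latter. We assume that the following hold for some $\rho>0$ and some integrable function $k\ge1$.

**(A1)** $f$ and $L$ are measurable in $t$ and continuous in $(x,u)$.

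**(A2)** For a.e. $t$, the map $f(t,\cdot,\bar u(t))$ is Fréchet differentiable at $\bar x(t)$, with derivative $A(t)$, and
$$|f(t,x,\bar u(t))-f(t,\bar x(t),\bar u(t))|\le k(t)|x-\bar x(t)|\quad\text{if } |x-\bar x(t)|\le\rho .$$

**(A3)** For a.e. $t$, the function $L(t,\cdot,\bar u(t))$ is Lipschitz with constant $k(t)$ on the closed ball of radius $\rho$ about $\bar x(t)$.

**(A4)** All $\psi_j$ and $\varphi_j$ are Lipschitz on the closed ball of radius $\rho$ about $\bar x(T)$.

**(A5)** All $g_j$ and $\nabla_xg_j$ are continuous in $(t,x)$.

Write $Z_j=\{t\in[S,T]:g_j(t,\bar x(t))=0\}$, and let $\partial^\circ$ denote the Michel–Penot subdifferential (see Section 2).

**Theorem 1.2.** *Let $(\bar x,\bar u)$ be a Pontryagin local minimizer for (P), and assume (A1)–(A5). Then there exist*

*(a) numbers $\lambda_0,\dots,\lambda_{r_1}\ge0$ and $\gamma_1,\dots,\gamma_{r_2}\in\mathbb R$, with $\lambda_j\psi_j(\bar x(T))=0$ for $j\ge1$;*

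*(b) vectors $x_j^*\in\partial^\circ\psi_j(\bar x(T))$, $j=0,\dots,r_1$, and $y_j^*\in\partial^\circ\varphi_j(\bar x(T))$, $j=1,\dots,r_2$;*

*(c) an integrable function $\xi^*$ with $\xi^*(t)\in\partial_x^\circ L(t,\bar x(t),\bar u(t))$ a.e.;*

*(d) regular non-negative Borel measures $\mu_j$ supported on $Z_j$, $j=1,\dots,l$, with*
$$\sum_{j=0}^{r_1}\lambda_j+\sum_{j=1}^{r_2}|\gamma_j|+\sum_{j=1}^l\mu_j([S,T])=1;$$

*(e) a function $p$ of bounded variation satisfying, for all $t\in[S,T]$,*
$$
p(t)=-\sum_{j=0}^{r_1}\lambda_jx_j^*-\sum_{j=1}^{r_2}\gamma_jy_j^*+\int_t^T\big(A(\tau)^{\top}p(\tau)-\lambda_0\xi^*(\tau)\big)d\tau-\sum_{j=1}^l\int_{[t,T]}\nabla_xg_j(\tau,\bar x(\tau))\,d\mu_j(\tau),
$$

*such that*
$$H_{\lambda_0}(t,\bar x(t),\bar u(t),p(t))=\max_{u\in U}H_{\lambda_0}(t,\bar x(t),u,p(t))\quad\text{a.e.}$$

This contains both cases of [16, Theorem 1.3], where the coefficient $\gamma_j$ in (e) is misprinted as $\mu_j$. Our assumptions are (H1)–(H4) and the first half of (H6) of that paper. We do not need its uniqueness hypothesis (H5), its integrable bound (H7), or the condition $g_j(T,\bar x(T))<0$.

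Besides elementary integration theory and linear differential equations, we use only the following textbook results [14,15].

- *Schauder:* a continuous self-map of a non-empty compact convex subset of a Banach space has a fixed point.
- *Hahn–Banach:* a real-valued sublinear function on a real vector space has a linear minorant.
- *Riesz:* a positive linear functional on $C(D)$, with $D$ compact metric, is integration against a regular Borel measure. The dual of $L^1$ of a finite measure is $L^\infty$.

Section 2 contains three elementary lemmas. Section 3 proves that one of the linearized systems is inconsistent, and Section 4 deduces the theorem.

## 2. Michel–Penot subdifferential, separation and chattering

For a function $\varphi$ that is Lipschitz near $a\in\mathbb R^n$, put

$$
d^\circ\varphi(a,h)=\sup_{e\in\mathbb R^n}\limsup_{\tau\downarrow0}\frac{\varphi(a+\tau(h+e))-\varphi(a+\tau e)}{\tau},
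$$

$$
\partial^\circ\varphi(a)=\{x^*:\ x^*\cdot h\le d^\circ\varphi(a,h)\text{ for all }h\}.
$$

**Lemma 2.1.** *Let $\varphi$ be Lipschitz near $a$ with constant $\kappa$. Then $d^\circ\varphi(a,\cdot)$ is sublinear and Lipschitz with constant $\kappa$. If $\varepsilon_i\downarrow0$, $h_i\to h$ and $\sigma\in\{-1,1\}$, then*

$$\limsup_{i\to\infty}\ \sigma\,\frac{\varphi(a+\varepsilon_ih_i)-\varphi(a)}{\varepsilon_i}\le d^\circ\varphi(a,\sigma h).\tag{2.1}$$

**Proof.** Positive homogeneity and the bound $|d^\circ\varphi(a,h)|\le\kappa|h|$ are immediate. For subadditivity, split the increment of $\varphi$ from $a+\tau e$ to $a+\tau(h+h'+e)$ at the point $a+\tau(h+e)$. Subadditivity and the bound give the Lipschitz property.

In (2.1) we may replace $h_i$ by $h$, since $\varphi$ is Lipschitz. Now take $e=0$ in the definition of $d^\circ\varphi(a,h)$, and $e=h$ in that of $d^\circ\varphi(a,-h)$. ∎

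We abbreviate $\psi_j^\circ(h)=d^\circ\psi_j(\bar x(T),h)$ and $\varphi_j^\circ(h)=d^\circ\varphi_j(\bar x(T),h)$. Likewise, $L^\circ(t,h)$ denotes the derivative $d^\circ$ of $L(t,\cdot,\bar u(t))$ at $\bar x(t)$. By (A3), it suffices to use rational $e$ and $\tau$ in its definition. Hence $L^\circ$ is measurable in $t$, and it is $k(t)$-Lipschitz in $h$.

The next lemma is a form of the Mazur–Orlicz theorem [11].

**Lemma 2.2.** *Let $P$ be a real-valued sublinear function on a vector space, with $P\ge0$ on a non-empty convex set $\Omega$. Then there is a linear functional $\ell\le P$ with $\ell\ge0$ on $\Omega$.*

**Proof.** Put $\tilde P(a)=\inf\{P(a+\tau\omega):\tau\ge0,\ \omega\in\Omega\}$. Then $-P(-a)\le\tilde P(a)\le P(a)$, the function $\tilde P$ is sublinear, and $\tilde P(-\omega)\le0$ for $\omega\in\Omega$. Any linear minorant of $\tilde P$ will do. ∎

For an interval $I\subset[0,1)$ of length $|I|$ and an integer $N\ge1$, let

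$$E_N(I)=\bigcup_{q=0}^{N-1}\Big(S+\frac{T-S}{N}\,(q+I)\Big).$$

This set has measure $|I|(T-S)$. The following is a uniform version of Fejér's averaging lemma.

**Lemma 2.3.** *For $b\in L^1([S,T];\mathbb R^{n+1})$ put*

$$\delta_N(b)=\sup_{I,\,t}\Big|\int_S^t\big(\mathbf 1_{E_N(I)}(\tau)-|I|\big)\,b(\tau)\,d\tau\Big|.$$

*Then $\delta_N\to0$ as $N\to\infty$, uniformly on compact subsets of $L^1$.*

**Proof.** The function $\mathbf 1_{E_N(I)}-|I|$ is bounded by $1$ in modulus, and has period $(T-S)/N$ and mean zero. Its integral over any subinterval is therefore at most $(T-S)/N$ in modulus. So $\delta_N(b)\to0$ for every step function $b$. Moreover, $\delta_N$ is a seminorm bounded by the $L^1$ norm, and a compact set lies arbitrarily close to a finite set of step functions. ∎

## 3. Inconsistency of the linearized inequalities

Write $F=(f,L)$. For a control $v$, put

$$\Delta_v(t,x)=F(t,x,v(t))-F(t,x,\bar u(t)),$$

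and denote its two components by $\Delta_v^f$ and $\Delta^L_v$. Let $\mathcal V$ be the set of controls $v$ with the following two properties:

- $v$ equals a constant $u\in U$ on some measurable set, and equals $\bar u$ elsewhere;
- $|\Delta_v(t,x)|$ is bounded by a constant, for a.e. $t$ and all $x$ with $|x-\bar x(t)|\le\rho$.

In particular, $\bar u\in\mathcal V$. The matrix $A$ is measurable, as a limit of difference quotients, and $|A|\le k$ by (A2). So for $v\in\mathcal V$ we can define the first variation $(\eta_v,c_v)\in C([S,T];\mathbb R^n)\times\mathbb R$ by

$$\dot\eta_v=A\eta_v+\Delta^f_v(t,\bar x(t)),\quad \eta_v(S)=0,\qquad c_v=\int_S^T\Delta_v^L(t,\bar x(t))\,dt.\tag{3.1}$$

Let $K$ be the convex hull of all these pairs. For a sign vector $s\in\{-1,1\}^{r_2}$, consider the following system in $(\eta,c)$:

$$\psi_0^\circ(\eta(T))+\int_S^TL^\circ(t,\eta(t))\,dt+c<0,\tag{3.2a}$$

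$$\psi_j^\circ(\eta(T))<0\qquad\text{for all } j\ge1\text{ with }\psi_j(\bar x(T))=0,\tag{3.2b}$$

$$\nabla_xg_j(t,\bar x(t))\cdot\eta(t)<0\qquad\text{for all }t\in Z_j,\ j=1,\dots,l,\tag{3.2c}$$

$$\varphi_j^\circ(s_j\eta(T))<0\qquad\text{for }j=1,\dots,r_2.\tag{3.2d}$$

Every left-hand side is convex in $(\eta,c)$. If $r_2=0$, there is just one system, and the cube $\Theta$ below is a point.

**Proposition 3.1.** *Under the assumptions of Theorem 1.2, there is a sign vector $s$ for which (3.2) has no solution in $K$.*

**Proof.** Suppose that for every $s$ the system has a solution $(\eta^s,c^s)\in K$.

*Step 1: interpolation.* For $\theta\in\Theta:=[-1,1]^{r_2}$ put

$$(\eta^\theta,c^\theta)=\sum_s\Big(\prod_{j=1}^{r_2}\frac{1+s_j\theta_j}{2}\Big)(\eta^s,c^s).$$

This is a convex combination. When $|\theta_j|=1$, only those $s$ with $s_j=\theta_j$ contribute to it. Hence $(\eta^\theta,c^\theta)$ satisfies (3.2a)–(3.2c), and

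$$\varphi_j^\circ(\theta_j\eta^\theta(T))<0\quad\text{whenever }|\theta_j|=1.\tag{3.3}$$

Only finitely many controls $v_1,\dots,v_M\in\mathcal V$ are involved, so

$$(\eta^\theta,c^\theta)=\sum_{i=1}^Mw_i(\theta)\,(\eta_{v_i},c_{v_i})$$

with continuous weights $w_i\ge0$ of sum one. Write $\Delta_i=\Delta_{v_i}$, and let $B>0$ be a common bound for the $|\Delta_i|$, as in the definition of $\mathcal V$.

*Step 2: a fixed point.* Put $R(t)=B(T-S)\exp\int_S^tk$, so that

$$R(t)=B(T-S)+\int_S^tkR.\tag{3.4}$$

Fix $\varepsilon\in(0,1)$ with $\varepsilon R(T)\le\rho$. Let $Y$ be the set of continuous functions $\eta:[S,T]\to\mathbb R^n$ such that

$$|\eta(t)|\le R(t),\qquad|\eta(t)-\eta(t')|\le\int_{t'}^t\big(kR+B/\varepsilon\big)\qquad(S\le t'\le t\le T).$$

This set is non-empty and convex, and it is compact by the Arzelà–Ascoli theorem. By (A1) and bounded convergence, the maps $\eta\mapsto\Delta_i(\cdot,\bar x+\varepsilon\eta)$ are continuous from $Y$ to $L^1$. Their images are therefore compact, and Lemma 2.3 gives an $N$ with $\delta_N\le\varepsilon^2$ on all of them.

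For $\theta\in\Theta$, cut $[0,\varepsilon)$ into consecutive half-open intervals $I_1(\theta),\dots,I_M(\theta)$ of lengths $\varepsilon w_1(\theta),\dots,\varepsilon w_M(\theta)$. Define

$$u^\theta=v_i\ \text{ on }E_N(I_i(\theta)),\qquad u^\theta=\bar u\ \text{ elsewhere}.$$

Thus $u^\theta=\bar u$ outside the set $E:=E_N([0,\varepsilon))$, which has measure $\varepsilon(T-S)$. By the choice of $N$, for all $\theta$, all $t$ and all $x=\bar x+\varepsilon\eta$ with $\eta\in Y$,

$$\Big|\frac1\varepsilon\int_S^t\big[F(\tau,x,u^\theta)-F(\tau,x,\bar u)\big]d\tau-\sum_{i=1}^Mw_i(\theta)\int_S^t\Delta_i(\tau,x)\,d\tau\Big|\le M\varepsilon.\tag{3.5}$$

Now define a map $(\eta,\theta)\mapsto(\hat\eta,\hat\theta)$ on $Y\times\Theta$ by

$$\hat\eta(t)=\int_S^t\frac{f(\tau,\bar x+\varepsilon\eta,u^\theta)-f(\tau,\bar x,\bar u)}{\varepsilon}\,d\tau,$$

$$\hat\theta_j=\text{the point of }[-1,1]\text{ nearest to }\ \theta_j+\varphi_j\big(\bar x(T)+\varepsilon\eta(T)\big).$$

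By (A2), the integrand is bounded in norm by $kR+(B/\varepsilon)\mathbf 1_E$. Together with (3.4), this gives $\hat\eta\in Y$.

The map is continuous. Indeed, the endpoints of the intervals $I_i(\theta)$ depend continuously on $\theta$. So if $\theta'\to\theta$, then for all but finitely many $t$ we eventually have $u^{\theta'}(t)=u^\theta(t)$. Continuity now follows from (A1), (A4) and dominated convergence.

Schauder's theorem gives a fixed point $(\eta_\varepsilon,\theta^\varepsilon)$. Put $x_\varepsilon=\bar x+\varepsilon\eta_\varepsilon$ and $u_\varepsilon=u^{\theta^\varepsilon}$. The first fixed point equation says that

$$\dot x_\varepsilon=f(t,x_\varepsilon,u_\varepsilon),\qquad x_\varepsilon(S)=x_0.$$

The second says that

$$\varphi_j(x_\varepsilon(T))\ne0\ \Longrightarrow\ \theta_j^\varepsilon=\operatorname{sign}\varphi_j(x_\varepsilon(T)).\tag{3.6}$$

The running cost of $(x_\varepsilon,u_\varepsilon)$ is integrable, since it differs from that of $(\bar x,\bar u)$ by at most $\varepsilon kR+B$. Moreover,

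$$\|x_\varepsilon-\bar x\|_C+\operatorname{meas}\{u_\varepsilon\ne\bar u\}\le\varepsilon\,(R(T)+T-S).\tag{3.7}$$

*Step 3: the first variation.* From now on, $\varepsilon\downarrow0$ along a sequence for which $\theta^\varepsilon$ converges to some $\theta\in\Theta$. Put

$$\omega_\varepsilon=\frac{f(t,x_\varepsilon,\bar u)-f(t,\bar x,\bar u)}{\varepsilon}-A\eta_\varepsilon+\sum_{i=1}^M\big[w_i(\theta^\varepsilon)\Delta_i^f(t,x_\varepsilon)-w_i(\theta)\Delta_i^f(t,\bar x)\big].$$

Since $|\eta_\varepsilon|\le R$, assumptions (A1) and (A2) give $\omega_\varepsilon\to0$ a.e. and $|\omega_\varepsilon|\le2kR+2B$. Hence $\|\omega_\varepsilon\|_{L^1}\to0$. By the fixed point equation, (3.1) and (3.5),

$$|\eta_\varepsilon(t)-\eta^\theta(t)|\le\int_S^tk\,|\eta_\varepsilon-\eta^\theta|\,d\tau+\|\omega_\varepsilon\|_{L^1}+M\varepsilon .$$

Gronwall's inequality shows that $\eta_\varepsilon\to\eta^\theta$ uniformly.

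*Step 4: the contradiction.* We show that, for all small $\varepsilon$ in the sequence, $(x_\varepsilon,u_\varepsilon)$ is feasible and has lower cost than $(\bar x,\bar u)$. By (3.7), this contradicts local minimality.

*Cost.* The quotient $\varepsilon^{-1}[J(x_\varepsilon,u_\varepsilon)-J(\bar x,\bar u)]$ equals

$$\frac{\psi_0(x_\varepsilon(T))-\psi_0(\bar x(T))}{\varepsilon}+\int_S^T\frac{L(t,x_\varepsilon,\bar u)-L(t,\bar x,\bar u)}{\varepsilon}\,dt+\int_S^T\frac{L(t,x_\varepsilon,u_\varepsilon)-L(t,x_\varepsilon,\bar u)}{\varepsilon}\,dt.$$

The last term tends to $c^\theta$, by (3.5) and bounded convergence. Apply (2.1) to the first term. Apply (2.1) and Fatou's lemma to the second, whose integrand is bounded by $kR$. It follows that the upper limit of the quotient is at most the left-hand side of (3.2a) at $(\eta^\theta,c^\theta)$, which is negative.

*Endpoint inequalities.* The inactive ones hold by continuity. The active ones hold by (2.1) and (3.2b).

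*Endpoint equalities.* Suppose that $\varphi_j(x_\varepsilon(T))$ is non-zero, with constant sign $\sigma$, along a subsequence. By (3.6), $\theta_j^\varepsilon=\sigma$ along it, so $\theta_j=\sigma$. Since $\varphi_j(\bar x(T))=0$, relations (2.1) and (3.3) give, along this subsequence,

$$0\le\limsup\ \varepsilon^{-1}\sigma\varphi_j(x_\varepsilon(T))\le\varphi_j^\circ(\sigma\eta^\theta(T))<0,$$

which is impossible.

*State constraints.* Suppose that $g_j(t_\varepsilon,x_\varepsilon(t_\varepsilon))>0$ along a subsequence. We may assume that $t_\varepsilon\to t$, and then $t\in Z_j$ by continuity. By the mean value theorem, (A5) and the uniform convergence of $\eta_\varepsilon$,

$$0<\frac{g_j(t_\varepsilon,x_\varepsilon(t_\varepsilon))-g_j(t_\varepsilon,\bar x(t_\varepsilon))}{\varepsilon}\longrightarrow\nabla_xg_j(t,\bar x(t))\cdot\eta^\theta(t).$$

This contradicts (3.2c). ∎

## 4. The proof of the Maximum Principle

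Fix the sign vector $s$ given by Proposition 3.1.

### 4.1. Multipliers

Let $D$ be the disjoint union of the compact sets $Z_1,\dots,Z_l$ and a finite set with one point for each inequality in (3.2a), (3.2b) and (3.2d). For $(\eta,c)\in K$, the left-hand sides of (3.2) form a continuous function $Q(\eta,c)$ on $D$. The set

$$\Omega=\{a\in C(D):\ a\ge Q(\eta,c)\text{ for some }(\eta,c)\in K\}$$

is convex, and Proposition 3.1 says that $\max_Da\ge0$ on $\Omega$. By Lemma 2.2, there is a linear functional on $C(D)$ that is dominated by $\max_D$ and non-negative on $\Omega$. Its value at any $a$ lies between $\min_Da$ and $\max_Da$, so it is given by a probability measure on $D$.

Let $\mu_j$ be the restriction of this measure to $Z_j$. Let $\lambda_0$, $\lambda_j$ and $\beta_j$ be its masses at the points for (3.2a), (3.2b) and (3.2d), respectively. Put $\lambda_j=0$ for the inactive endpoint inequalities, and $\gamma_j=s_j\beta_j$. Then (a) and (d) hold.

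Integrate $Q(\eta,c)$ against the measure and use positive homogeneity. For all $(\eta,c)\in K$ we obtain

$$\sum_{j=0}^{r_1}\psi_j^\circ(\lambda_j\eta(T))+\sum_{j=1}^{r_2}\varphi_j^\circ(\gamma_j\eta(T))+\int_S^TL^\circ(t,\lambda_0\eta(t))\,dt+G(\eta,c)\ge0,\tag{4.1}$$

where $G$ is the linear functional

$$G(\eta,c)=\lambda_0c+\sum_{j=1}^l\int_{[S,T]}\nabla_xg_j(t,\bar x(t))\cdot\eta(t)\,d\mu_j(t).$$

### 4.2. Subgradients

On the space $(\mathbb R^n)^{r_1+1}\times(\mathbb R^n)^{r_2}\times L^1(k\,dt;\mathbb R^n)\times\mathbb R$, consider the sublinear function

$$P(a,b,\zeta,\alpha)=\sum_{j=0}^{r_1}\psi_j^\circ(a_j)+\sum_{j=1}^{r_2}\varphi_j^\circ(b_j)+\int_S^TL^\circ(t,\zeta(t))\,dt+\alpha .$$

By (4.1), $P\ge0$ on the image of $K$ under the linear map

$$(\eta,c)\mapsto\big((\lambda_j\eta(T))_j,\ (\gamma_j\eta(T))_j,\ \lambda_0\eta,\ G(\eta,c)\big).$$

Lemma 2.2 gives a linear functional $\ell\le P$ that is non-negative on this image. Restricting the inequality $\ell\le P$ to each factor, we find that

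$$\ell(a,b,\zeta,\alpha)=\sum_{j=0}^{r_1}x_j^*\cdot a_j+\sum_{j=1}^{r_2}y_j^*\cdot b_j+\ell_0(\zeta)+\alpha,$$

where $x_j^*$ and $y_j^*$ satisfy (b), and

$$\ell_0(\zeta)\le\int_S^TL^\circ(t,\zeta)\,dt\le\int_S^Tk|\zeta|\,dt .$$

Thus $\ell_0$ is bounded on $L^1(k\,dt)$, and $\ell_0(\zeta)=\int_S^T\xi^*\cdot\zeta\,dt$ for a measurable function $\xi^*$ with $|\xi^*|\le k$.

Take for $\zeta$ a constant vector $h\in\mathbb Q^n$ times the indicator of an arbitrary measurable set. This shows that $\xi^*(t)\cdot h\le L^\circ(t,h)$ a.e. Outside one null set the inequality holds for all rational $h$, and hence for all $h$ by continuity. This proves (c).

Define an $\mathbb R^n$-valued measure on $[S,T]$ by

$$d\nu=\Big(\sum_{j=0}^{r_1}\lambda_jx_j^*+\sum_{j=1}^{r_2}\gamma_jy_j^*\Big)d\delta_T+\lambda_0\xi^*\,dt+\sum_{j=1}^l\nabla_xg_j(t,\bar x(t))\,d\mu_j ,$$

where $\delta_T$ is the unit mass at $T$. The non-negativity of $\ell$ on the image of $K$ now gives

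$$\int_{[S,T]}\eta_v\cdot d\nu+\lambda_0c_v\ge0\quad\text{for all }v\in\mathcal V.\tag{4.2}$$

### 4.3. Adjoint equation and maximum condition

Let $q$ solve the linear equation $\dot q=-A^\top\big(q-\nu([t,T])\big)$ with $q(T)=0$. Put $p(t)=q(t)-\nu([t,T])$. Then $p$ has bounded variation and

$$p(t)=\int_t^TA^\top p\,d\tau-\nu([t,T]),$$

which is (e).

Multiply this identity by $\dot\eta_v(t)$ and integrate over $[S,T]$. Since $\eta_v(S)=0$, Fubini's theorem gives

$$\int_S^Tp\cdot\dot\eta_v\,dt=\int_S^Tp\cdot A\eta_v\,dt-\int_{[S,T]}\eta_v\cdot d\nu .$$

By (3.1) and (4.2), it follows that

$$\int_S^T\big[H_{\lambda_0}(t,\bar x,v,p)-H_{\lambda_0}(t,\bar x,\bar u,p)\big]dt=-\int_{[S,T]}\eta_v\cdot d\nu-\lambda_0c_v\le0\quad\text{for all }v\in\mathcal V.\tag{4.3}$$

Fix $u\in U$. By (A1), the function

$$b_u(t)=\max_{|h|\le\rho}\big|F(t,\bar x(t)+h,u)-F(t,\bar x(t)+h,\bar u(t))\big|$$

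is finite. It is measurable, because it equals the supremum over rational $h$. For an integer $i\ge1$, let

$$W_i=\{t:\ b_u(t)\le i,\ \ H_{\lambda_0}(t,\bar x(t),u,p(t))>H_{\lambda_0}(t,\bar x(t),\bar u(t),p(t))\}.$$

The control equal to $u$ on $W_i$ and to $\bar u$ elsewhere belongs to $\mathcal V$. So (4.3) forces $W_i$ to be a null set. Taking the union over $i$, we obtain

$$H_{\lambda_0}(t,\bar x(t),u,p(t))\le H_{\lambda_0}(t,\bar x(t),\bar u(t),p(t))\quad\text{a.e.}$$

Outside a single null set, this holds for all $u$ in a countable dense subset of $U$, and hence for all $u\in U$ by continuity. Since $\bar u(t)\in U$ a.e., this is the maximum condition. Theorem 1.2 is proved. ∎
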